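\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\A}{\mathcal A}
\newcommand{\G}{\mathcal G}
\newcommand{\K}{\mathcal K}
\newcommand{\St}{\mathcal S}
\newcommand{\y}{\mathbf y}
\newcommand{\hy}{\widehat y}
\newcommand{\pall}{\preceq_{\mathrm{all}}}
\newcommand{\pfirst}{\preceq_{\mathrm{first}}}
\newcommand{\dmin}{d_{\min}}
\newcommand{\tv}{\operatorname{tv}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{What can be inferred from piecewise stationary processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Several time series are observed, each made of segments generated by unknown stationary ergodic processes. The \emph{pattern} of the data records the succession of segments in each series and which segments share a distribution. Clustering, counting change points, testing homogeneity and the list versions of these tasks are all questions about the pattern. We determine which questions about the pattern can be answered consistently. There is an explicit partial order on patterns such that a problem is solvable in probability if and only if every finite chain has a common acceptable answer. A single polynomial-time algorithm, which needs no side information, outputs a chain that contains the true pattern, and every solvable problem is solved by reading the answer off this chain. All other problems remain unsolvable for independent binary $B$-processes. We give corresponding criteria for a known minimal segment length, and for almost sure consistency when the correct answer is unique. One consequence is a strong form of a conjecture of Khaleghi and Ryabko: knowing only the number of clusters, one cannot rule out even a single clustering.
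\end{abstract}

\section{Introduction}
Long records of user behaviour, prices or biological signals often pass through several regimes. A model that asks very little of such data is that each record is a concatenation of segments, and that each segment is generated by a stationary ergodic process. Frequencies then converge within each segment, but at no guaranteed speed. It is far from obvious which conclusions about the regimes can be drawn under this assumption.

So far the question has been studied one problem at a time. It is impossible to test whether two samples have the same distribution \cite{R10discr}. It is possible to tell which of two samples has the distribution of a third \cite{RR10}, and to cluster stationary samples when the number $m$ of clusters is given \cite{R10clust,KRMP16}. Change points can be located when their number is given \cite{KR16}. Given instead a lower bound $\lambda$ on the relative length of the segments, one can produce a list that begins with the true change points \cite{KR12}, and one can count them if the number of distinct regimes is also known \cite{KR14}. Khaleghi and Ryabko \cite{KR19} brought the two lines of work together. They showed that, given $m$ and $\lambda$, piecewise stationary samples can be clustered according to the sets of regimes they visit, and they conjectured that $\lambda$ cannot be dispensed with. See \cite{R19} for a survey.

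These tasks all concern one combinatorial object. Write a letter for each regime and a word for each sample. For instance, $(aba;\,a;\,bab)$ describes three samples, of which the second is stationary and the other two alternate between the same two regimes. We call this the \emph{pattern} of the data. A \emph{problem} specifies, in an arbitrary way, which answers are acceptable for each pattern.

Our \emph{main result} is a necessary and sufficient condition for a problem to be consistently solvable. Say that a pattern $Q$ is below a pattern $P$ if it is obtained from $P$ by identifying some letters and then contracting some stretches of the form $a\cdots a$ to the single letter $a$. Then
\begin{quote}
\emph{a problem can be solved with probability tending to one if and only if, for every finite chain of patterns, some answer is acceptable for all patterns in the chain.}
\end{quote}
The positive half comes from one algorithm. It is told nothing about the number of clusters, regimes or change points, or about the lengths of the segments. It outputs a chain of labelled segmentations, one of which is asymptotically correct. The negative half shows that no other method solves a problem that this chain does not solve, even if the segments are independent binary $B$-processes. In this sense the chain is all that can be learned about the pattern.

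Two variants of the order cover the other settings in use. If $\lambda$ is known, only identification of letters remains, and almost sure solvability coincides with solvability in probability. If $\lambda$ is unknown and almost sure consistency is required, a third order applies. For that case our criterion is exact for problems with a unique correct answer.

Deciding whether a problem is solvable thus becomes an exercise on words. The clustering theorem of \cite{KR19} and the impossibility theorem of \cite{R10discr} each follow in a few lines, and so does the conjecture of \cite{KR19}. New positive results follow as well. For example, if no sample ever returns to a regime it has left, then the number of regimes suffices to recover the whole pattern in probability, though not almost surely.

The idea of outputting a list or a hierarchy that contains the truth is taken from \cite{BBV08,KR12}. What is new here is the order, and the fact that its chains solve every solvable problem. Topological conditions for testing two hypotheses are known for i.i.d.\ data \cite{DP94,BSGM26} and for a stationary ergodic sample \cite{Nobel06,R12}. They do not address non-stationary samples, or problems with several acceptable answers. Our lower bounds use Baire category, a familiar tool in that literature (see also \cite{Suth26}). They also use the idea, central to \cite{R10discr,R12}, that an ergodic process can imitate a mixture for a long time. Yao \cite{Yao26} has constructed two families of stationary ergodic processes that can be distinguished in probability but not almost surely. The gap found here has a different source, namely the divergence of moving ergodic averages \cite{AdJ75}, and it occurs in clustering itself.

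\section{Preliminaries}
We write $u..v$ for $\{u,\dots,v\}$, and $(u,v]$ for $u+1..v$ when speaking of positions in a sample. A process is a probability measure on $\R^{\N}$. Let $\Delta_{u,v}$ be the partition of $\R^u$ into dyadic cubes of side $2^{-v}$, and let $w_j:=1/(j(j+1))$. For a real function $z$ on these cubes put
\[
\|z\|:=\sum_{u,v\ge1}w_uw_v\sum_{B\in\Delta_{u,v}}|z(B)|.
\]
Then $d(\mu,\nu):=\|\mu-\nu\|\le2$ is the \emph{distributional distance} \cite{Gray88}. The empirical measure of a finite sequence $x$ of length $|x|$ is
\[
\widehat x(B):=\frac1{|x|}\,\#\{i\le |x|-u+1: x_{i..i+u-1}\in B\},\qquad B\in\Delta_{u,v}.
\]
If $x$ is the concatenation of $x^1,\dots,x^p$, then
\begin{equation}\label{eq:concat}
\Big\||x|\,\widehat x-\sum_{q\le p}|x^q|\,\widehat{x^q}\Big\|\le\sum_{q<p}\ln(1+|x^q|).
\end{equation}
Indeed, at most $\min(u-1,|x^q|)$ stretches of length $u$ start in $x^q$ and leave it, and $\sum_uw_u\min(u-1,\ell)=\sum_{j=1}^\ell\frac1{j+1}$. Similarly, if $x'$ consists of consecutive terms of $x$, then $x$ has at most $|x|-|x'|$ more stretches of each length than $x'$, so that
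\begin{equation}\label{eq:overlap}
\|\widehat x-\widehat{x'}\|\le2\,(1-|x'|/|x|).
\end{equation}

If $X$ has a stationary ergodic law $\mu$, then $\|\widehat{X_{1..\ell}}-\mu\|\to0$ almost surely, by the ergodic theorem and Scheff\'e's lemma. The same holds for $X_{-\ell..-1}$ in the two-sided extension of $X$.

\paragraph{Binary processes.}
Let $\St$ be the set of stationary $\{0,1\}$-valued processes. It is convex and $d$-compact, and its extreme points, the ergodic processes, form a $G_\delta$ set. The entropy rate $H:\St\to[0,1]$ is affine and upper semicontinuous. A \emph{$B$-process} is a stationary coding of an i.i.d.\ process. We use two classical facts \cite{Orn74}, \cite[Chapter~IV]{Shields96}. First, mixing Markov chains of any order are $B$-processes. Second, an ergodic $\mu\in\St$ is a $B$-process if and only if it is \emph{finitely determined}. This means that ergodic processes $\mu_j\in\St$ with $d(\mu_j,\mu)\to0$ and $H(\mu_j)\to H(\mu)$ always converge to $\mu$ in Ornstein's metric $\bar d$.

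\section{Problem formulation}
\paragraph{Patterns and instances.}
Fix the number $N$ of samples. A \emph{pattern} $P$ is an $N$-tuple of non-empty finite words in which adjacent letters differ. Patterns that differ by a renaming of letters are identified. The places in the words are called \emph{segments}, and $P(s)$ is the letter at segment $s$. We write $|P|$ for the number of segments, $\kappa(P):=|P|-N$ for the total number of change points, and $r(P)$ for the number of distinct letters.

The data are generated as in \cite{KR19}. An \emph{instance} with pattern $P$ consists of the following.
\begin{itemize}
\item \emph{Locations} $\theta$. Each segment $s$ has a non-empty interval $(\theta_s^-,\theta_s^+]\subseteq(0,1]$. The intervals of each word follow one another without gaps, starting from $0$.
\item Pairwise distinct stationary ergodic processes $\mu_a$, one for each letter $a$. We abbreviate $\mu_{P(s)}$ to $\mu_s$.
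\item A joint law $\rho$ of infinite \emph{rows} $X^s$, one for each segment, under which $X^s$ has law $\mu_s$. The dependence between rows is arbitrary.
\end{itemize}
In the data of size $n$, the positions $I_s:=(\lfloor n\theta_s^-\rfloor,\lfloor n\theta_s^+\rfloor]$ of the relevant sample are filled with the first $|I_s|$ terms of $X^s$. We put $\alpha:=\min_s(\theta_s^+-\theta_s^-)$, and let $\dmin$ be the least distance between two of the $\mu_a$, with $\dmin:=1$ if there is only one. For an interval $I$ of positions in one of the samples, $\hy_I$ is the empirical measure of the data in $I$.

An instance is \emph{simple} if its rows are independent binary $B$-processes and the intervals of every word cover $(0,1]$.

\paragraph{Problems.}
\begin{definition}[Problem, consistency]
A \emph{problem} is a countable set $\A$ of answers together with a set $A(P)\subseteq\A$ of acceptable answers for each pattern $P$. An algorithm is a sequence of measurable maps $f_n$ from the data of size $n$ to $\A$. On an instance with pattern $P$, it is \emph{weakly consistent} if $\Pr(f_n\in A(P))\to1$. It is \emph{strongly consistent} if almost surely $f_n\in A(P)$ for all large $n$. A problem is weakly (strongly) \emph{solvable} if some algorithm is weakly (strongly) consistent on every instance.
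\end{definition}
Prior knowledge about the pattern is expressed by setting $A(P):=\A$ for the excluded patterns. To solve a problem \emph{given} a function of the pattern means to solve, for each value of that function, the problem in which the other values are excluded. A problem is \emph{single-answer} if each $A(P)$ is a singleton or all of $\A$.

For example, let $\G(P)$ be the partition of $1..N$ in which two samples are together when their words use the same set of letters, and let $m(P)$ be its number of classes. The clustering problem of \cite{KR19} is the single-answer problem of finding $\G(P)$ given $m(P)$.

\section{Main Results}
We first define the orders, then present the algorithm and the criteria, and finally apply them. All proofs are in Section~\ref{sec:proofs}.

\begin{definition}[Orders on patterns]
A \emph{blocking} of $P$ over $Q$ splits each word of $P$ into consecutive non-empty blocks, one for each segment of the corresponding word of $Q$, in order. We write $Q\preceq P$ if there are a blocking and a map $\varphi$ from the letters of $P$ to those of $Q$ such that, for every segment $s$ of $Q$,
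\[
\text{$\varphi$ sends the first and the last letter of the block of $s$ to $Q(s)$.}
\]
We write $Q\pall P$ if this can be done with $\varphi$ sending all letters of each block to $Q(s)$. We write $Q\pfirst P$ if it is required only of the first letter.
\end{definition}
For example, $(a;b)\pall(ac;b)$, $(a;b)\preceq(aba;b)$ and $(a;b)\pfirst(ab;b)$, whereas $(a;b)\not\preceq(ab;b)$. Each relation is transitive, as one sees by composing blockings and maps. In each case $\varphi$ is onto, so $\kappa(Q)\le\kappa(P)$ and $r(Q)\le r(P)$, and equality in both forces $Q=P$. Hence all three relations are partial orders. A \emph{chain} is a set of pairwise comparable patterns.

Algorithm~\ref{alg} uses an integer $h=h_n\ge4$ with $h\to\infty$ and $h^2/n\to0$. Any such choice will do, for instance one of the order of the logarithm of the longest sample length. The \emph{defect} of an interval $I$ is
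\[
D(I):=\max\{\|\hy_J-\hy_I\|:\ J\text{ is a prefix or a suffix of }I,\ |J|\ge h\}.
\]
Only prefixes and suffixes are examined. An ergodic segment may contain long atypical stretches, but they are unlikely to lie at its ends.

A \emph{labelled segmentation} cuts the samples into intervals, called pieces, and labels them so that adjacent labels differ. It has a pattern in the obvious way. Let $\sigma,\sigma'$ be labelled segmentations with patterns $P,P'$ and with pieces of length at least $h^2$. We say that $\sigma'$ \emph{refines} $\sigma$ if every cut of $\sigma$ is at distance less than $2h$ from a cut of $\sigma'$, and these cuts of $\sigma'$ define a blocking that witnesses $P\preceq P'$. The matching cuts are unique because $h^2\ge4h$, so this is easy to check.

\begin{algorithm}[ht]
\caption{A chain of labelled segmentations}\label{alg}
\begin{algorithmic}[1]
\State {\bf INPUT}: samples $\y_1,\dots,\y_N$
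\For{$j=1..h$}
\State Cut each sample into the fewest pieces $I$ with $|I|\ge h^2$ and $D(I)\le2^{-j}$.
\State Call two pieces $I,I'$, from any samples, \emph{similar} if $\|\hy_I-\hy_{I'}\|\le2^{-j}$.
\If{the cutting exists, similarity is transitive, and no adjacent pieces are similar}
\State Let $\sigma_j$ consist of the pieces, labelled by their similarity classes.
\EndIf
\EndFor
\State {\bf OUTPUT}: every defined $\sigma_j$ that is refined by all defined $\sigma_{j'}$ with $j'>j$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[The chain contains the truth]\label{thm:alg}
The patterns output by Algorithm~\ref{alg} always form a $\preceq$-chain with at most $h$ elements. On every instance, with probability tending to $1$, one of the output segmentations has the true pattern, and each of its cuts is within $h$ of the corresponding change point. The algorithm uses $O(Nn^3+N^2n^2)$ evaluations of empirical distances and polynomially many other operations.
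\end{theorem}

\begin{theorem}[Characterization of solvable problems]\label{thm:main}
For every problem the following are equivalent.
\begin{enumerate}
\item[(i)] The problem is weakly solvable.
\item[(ii)] Some algorithm is weakly consistent on all simple instances.
\item[(iii)] $A(Q_1)\cap\dots\cap A(Q_M)\neq\emptyset$ for every finite chain $Q_1\preceq\dots\preceq Q_M$.
\item[(iv)] Some function of the set of patterns output by Algorithm~\ref{alg} is weakly consistent on every instance.
\end{enumerate}
\end{theorem}

\begin{theorem}[Known bound on segment lengths]\label{thm:lambda}
Fix $\lambda\in(0,1)$, and let $\mathcal P_\lambda$ be the set of patterns whose words all have length less than $1/\lambda$. For every problem the following are equivalent.
\begin{enumerate}
\item[(i)] Some algorithm is strongly consistent on all instances with $\alpha>\lambda$.
\item[(ii)] Some algorithm is weakly consistent on all simple instances with $\alpha>\lambda$.
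\item[(iii)] Every finite $\pall$-chain in $\mathcal P_\lambda$ has a common acceptable answer.
\end{enumerate}
\end{theorem}

\begin{theorem}[Almost sure consistency]\label{thm:strong}
If every finite $\pfirst$-chain has a common acceptable answer, then the problem is strongly solvable. If the problem is strongly solvable, then $A(Q)\cap A(P)\ne\emptyset$ whenever $Q\pfirst P$. For single-answer problems these two conditions coincide, and so characterize strong solvability.
\end{theorem}

The first application settles the conjecture of \cite{KR19}.
\begin{corollary}[Clustering without $\lambda$]\label{cor:conj}
Let $1<m<N$, let $S$ be the number of partitions of $1..N$ into $m$ classes, and suppose that $m(P)=m$ is known.
\begin{enumerate}
\item[(a)] Clustering is not weakly solvable. Neither is the problem of naming a partition into $m$ classes that differs from $\G(P)$.
\item[(b)] Clustering remains unsolvable given any function of the pattern that takes fewer than $S$ values.
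\item[(c)] For $N=3$ and $m=2$, clustering remains unsolvable if it is known that there are two regimes and at most two change points in each sample.
\end{enumerate}
\end{corollary}

\begin{corollary}[Substitutes for $\lambda$]\label{cor:pos}
The following hold with no bound on segment lengths.
\begin{enumerate}
\item[(a)] Finding $P$ is strongly solvable given the single integer $\kappa(P)+r(P)$.
\item[(b)] Clustering is strongly solvable given $m(P)$ and the total number $\kappa(P)$ of change points.
\item[(c)] If no letter occurs twice in the same word, then finding $P$ given $r(P)$ is weakly solvable.
\item[(d)] If each sample has at most one change point, then clustering given $m(P)$ is weakly solvable.
\end{enumerate}
The problems in (c) and (d) are not strongly solvable, already for $N=3$.
\end{corollary}

\begin{corollary}[Known $\lambda$]\label{cor:lambda}
On instances with $\alpha>\lambda$, there are strongly consistent algorithms that find $\G(P)$ given $m(P)$, that find $P$ given $r(P)$, and that output, given nothing further, a list of at most $N$ partitions containing $\G(P)$. No algorithm that outputs at most $N-1$ partitions is weakly consistent.
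\end{corollary}
The first two statements of Corollary~\ref{cor:lambda} recover the solvability results of \cite{KR19} and \cite{KR14}. For $N=2$, the proof of the last one recovers the impossibility of discrimination between $B$-processes \cite{R10discr}. The last statement also shows that chains cannot be replaced by pairs in the criterion, since any $N-1$ patterns have a common acceptable list.

\section{Proofs}\label{sec:proofs}
We begin with the algorithm. We then prove the lower bound of Theorem~\ref{thm:main}, and turn last to almost sure consistency and the corollaries.

\paragraph{The algorithm.}
Fix an instance with pattern $Q$, and put $\delta:=\alpha\dmin/10$. Let $G_n$ be the event that
\[
\|\hy_J-\mu_s\|\le\epsilon_n\quad\text{for every $s$ and every prefix or suffix $J$ of $I_s$ with $|J|\ge h$.}
\]
There is a sequence $\epsilon_n\to0$ for which $\Pr(G_n)\to1$. For prefixes this is the ergodic theorem. For suffixes, by stationarity, the largest error has the same law as $\max_{h\le\ell\le|I_s|}\|\widehat{X_{-\ell..-1}}-\mu_s\|$, where $X$ is the two-sided extension of $\mu_s$, and this tends to $0$. In the next two proofs, the terms $o(1)$ are deterministic and do not depend on the cutting considered.

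\begin{lemma}\label{lem:cuts}
For all large $n$, on $G_n$, every cutting into pieces of length at least $h^2$ and defect at most $\delta$ has the following properties.
\begin{enumerate}
\item[(a)] Every change point is at distance less than $h$ from a cut.
\item[(b)] If the left ends, or the right ends, of a piece $I$ and of $I_s$ are at distance less than $h$, then $\|\hy_I-\mu_s\|\le\delta+o(1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $\tau$ separate $I_s=(\tau',\tau]$ from the next segment $I_{s'}$. Suppose that $\tau$ lies in a piece $I=(u,v]$ with $\tau-u\ge h$ and $v-\tau\ge h$. We claim that
\begin{equation}\label{eq:claim}
\|\hy_I-\mu_s\|\le2\delta/\alpha+o(1).
\end{equation}
If $u\ge\tau'$, then $(u,\tau]$ is both a prefix of $I$ and a suffix of $I_s$, and the left side is at most $\delta+\epsilon_n$. Suppose $u<\tau'$. Every prefix $J$ of $I$ satisfies $|J|\,\|\hy_J-\hy_I\|\le n\delta+2h$. Applying this to $(u,\tau']$ and $(u,\tau]$, and using \eqref{eq:concat}, we obtain
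\[
|I_s|\,\|\hy_{I_s}-\hy_I\|\le2n\delta+4h+\ln(1+n).
\]
Since $|I_s|\ge\alpha n-1$ and $\|\hy_{I_s}-\mu_s\|\le\epsilon_n$, the claim follows. The same argument with suffixes of $I$ gives \eqref{eq:claim} for $s'$. Hence $\dmin\le4\delta/\alpha+o(1)=\frac25\dmin+o(1)$, which is false for large $n$.

(b) Consider left ends, the other case being symmetric. The prefixes $J$ of $I$ and $J'$ of $I_s$ of length $h^2$ share more than $h^2-h$ positions. By \eqref{eq:overlap}, $\|\hy_J-\hy_{J'}\|\le4/h$. Therefore $\|\hy_I-\mu_s\|\le\delta+4/h+\epsilon_n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Of any two output segmentations one refines the other, so their patterns form a chain.

Fix $j_0\ge1$ with $2^{-j_0}\le\delta$. Let $n$ be large, so that in particular $h\ge j_0$, and assume $G_n$. The true segments have length at least $h^2$ and defect at most $2\epsilon_n\le2^{-j_0}$. The cutting at level $j_0$ therefore exists, and has no more cuts in any sample than there are change points. By Lemma~\ref{lem:cuts}(a) it has exactly one cut near each change point and no others. By \eqref{eq:overlap}, the piece $I$ corresponding to $s$ satisfies $\|\hy_I-\mu_s\|=o(1)$. As $2^{-j_0}$ is a fixed number in $(0,\dmin)$, two pieces are similar exactly when their segments have the same letter. Thus $\sigma_{j_0}$ is defined and has pattern $Q$.

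Let $\sigma_j$ be defined for some $j>j_0$. By Lemma~\ref{lem:cuts}(a) it has a cut at distance less than $h$ from each change point, and so less than $2h$ from each cut of $\sigma_{j_0}$. These cuts define a blocking over $Q$. By Lemma~\ref{lem:cuts}(b), the first and the last piece in the block of $s$ have empirical measures within $\delta+o(1)$ of $\mu_s$. If such end pieces in the blocks of $s$ and $s'$ carry the same label, then $d(\mu_s,\mu_{s'})\le3\delta+o(1)<\dmin$, so $Q(s)=Q(s')$. We may therefore define $\varphi$ by sending the labels of the end pieces of the block of $s$ to $Q(s)$, and the other labels anywhere. So $\sigma_j$ refines $\sigma_{j_0}$, and $\sigma_{j_0}$ is output.

There are $O(Nn^2)$ intervals, and each defect takes $O(n)$ distance evaluations. Each cutting is then a shortest-path computation. The comparisons between pieces take at most $h(Nn/h^2)^2$ further evaluations.
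\end{proof}

\paragraph{The lower bound.}
The proof alternates two steps. The first turns consistency into an error bound that is uniform over an open set of stationary processes, ergodic or not. The second uses processes from this set to imitate the next pattern in the chain. The imitation succeeds with a probability that does not depend on the size of the open set, and this is what allows the steps to be repeated.

From now on $\St$ carries the metric $d_H(\mu,\nu):=d(\mu,\nu)+|H(\mu)-H(\nu)|$. Put
\[
V(\mu,\gamma):=\{\nu\in\St:\ d(\nu,\mu)<\gamma,\ H(\nu)>H(\mu)-\gamma\}.
\]
These sets are open and convex. By upper semicontinuity of $H$, they form a base of neighbourhoods of $\mu$.

\begin{lemma}\label{lem:generic}
For each $r$, the space $\St^r$ is completely metrizable, and the tuples of pairwise distinct $B$-processes form a dense $G_\delta$ subset of it.
\end{lemma}
\begin{proof}
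The space $(\St,d_H)$ is homeomorphic to the graph of $H$ in the compact space $(\St,d)\times[0,1]$. This graph is the intersection of the closed set $\{t\le H(\mu)\}$ with the open sets $\{t>H(\mu)-1/j\}$, $j\ge1$. It is thus a $G_\delta$, and so completely metrizable.

The ergodic processes form a $G_\delta$. Among them, the $B$-processes are the continuity points of the identity map from $d_H$ to $\bar d$, so they too form a $G_\delta$. For density, mix a given process with a small amount of the fair coin process, so that all words have positive probability. The Markov approximations of the mixture are mixing, and converge to it in $d$ and in entropy. Finally, $\St$ has no isolated points, because $H$ is affine. So tuples with distinct entries form a dense open set.
\end{proof}

Fix an algorithm $f$. Let $P$ be a pattern, $\pi$ a probability law on its locations, $\nu\in\St^{r(P)}$ and $E\subseteq\A$. Here and below, the intervals of each word cover $(0,1]$. Draw $\theta$ from $\pi$ and, independently, draw independent rows with laws $\nu_{P(s)}$. Let
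\[
e_n(P,\pi,\nu;E):=\Pr(f_n\notin E)
\]
for the resulting data. The entries of $\nu$ need not be ergodic or distinct. The function $e_n$ is a polynomial in finitely many cylinder probabilities, so it is continuous in $\nu$. We say that a bound on $e_n$ holds \emph{eventually on $O$} if there is $n_0$ such that it holds for all $n\ge n_0$ and all $\nu\in O$.

\begin{lemma}\label{lem:baire}
Suppose that, for $\pi$-almost every $\theta$, $f$ is weakly consistent on all simple instances with pattern $P$ and locations $\theta$. Let $\epsilon>0$. Then every non-empty open $O\subseteq\St^{r(P)}$ has a non-empty open subset on which eventually $e_n(P,\pi,\cdot\,;A(P))\le\epsilon$.
\end{lemma}
\begin{proof}
The sets $\{\nu:e_n(P,\pi,\nu;A(P))\le\epsilon\text{ for all }n\ge j\}$, $j\ge1$, are closed. By dominated convergence they cover all tuples of distinct $B$-processes. By Lemma~\ref{lem:generic} and Baire's theorem, one of them has an interior point in $O$.
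\end{proof}

Let $Q\preceq P$, with a given blocking and map $\varphi$, and let $\pi$ be a law on the locations of $Q$. A \emph{subdivision} specifies the following for each segment $s$ of $Q$ whose block has $k_s\ge2$ letters:
\begin{itemize}
\item a number $L_s$ with $\theta_s^+-\theta_s^-\le L_s$ almost surely;
\item offsets $0=o_{s,1}<\dots<o_{s,k_s-1}$;
\item an interval $J_s(\theta)$ of fixed length $g_s>0$, depending measurably on $\theta$, such that $\theta_s^-<u$ and $u+o_{s,k_s-1}<\theta_s^+$ for all $u\in J_s(\theta)$.
\end{itemize}
It defines a law $\pi'$ on the locations of $P$. Draw $\theta$ from $\pi$, draw the $U_s$ independently and uniformly from $J_s(\theta)$, and split the interval of $s$ at the points $U_s+o_{s,q}$.

\begin{lemma}[Imitation]\label{lem:imitate}
Suppose that $e_n(Q,\pi,\cdot\,;E)\le\epsilon$ eventually on $\prod_aV(\mu_a,\gamma)$, for some $\mu_a\in\St$. Suppose also that for each $s$ with $k_s\ge2$, either $\varphi$ sends all letters of the block to $Q(s)$, or $o_{s,k_s-1}\le\gamma L_s/4$. Then, eventually on $\prod_bV(\mu_{\varphi(b)},\gamma/2)$,
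\[
e_n(P,\pi',\cdot\,;E)\le\epsilon\,|Q|^{|Q|}\prod_{s:\,k_s\ge2}\frac{2L_s}{g_s}.
\]
\end{lemma}
\begin{proof}
Take $\nu'\in\prod_bV(\mu_{\varphi(b)},\gamma/2)$ and a size $n$. For each segment $s$ of $Q$ we construct a stationary process $\xi_s$. Let the block of $s$ be $b_1\dots b_k$, and drop the index $s$ from the other notation. If $k=1$, put $\xi_s:=\nu'_{b_1}$. Otherwise let $\chi:\R\to1..k$ have period $2L$, with
\[
\chi=1\text{ on }(-L,0],\qquad\chi=q\text{ on }(o_{q-1},o_q]\ \text{ for }1<q<k,\qquad\chi=k\text{ on }(o_{k-1},L].
\]
Let $Z^1,\dots,Z^k$ be independent with laws $\nu'_{b_1},\dots,\nu'_{b_k}$, and let $U$ be an independent uniform point of the circle $\R/2L\mathbb Z$. Let $\xi_s$ be the law of
\[
X_i:=Z_i^{\chi(i/n-U)},\qquad i\ge1.
\]
The sequence $\chi(i/n-U)$ is stationary and independent of the $Z^q$, so $\xi_s$ is stationary.

We first show that $\xi_s\in V(\mu_{Q(s)},\gamma)$ for all $n$ beyond a bound that does not depend on $\nu'$. This is clear if $k=1$. Otherwise, let $p_q$ be the fraction of the period on which $\chi=q$, and let $\bar\xi:=\sum_qp_q\nu'_{b_q}$. The process $(Z_i^{\chi(1/n-U)})_{i\ge1}$ has law $\bar\xi$. It agrees with $X$ on $1..u$ except with probability at most $ku/(2Ln)$. Hence
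\[
d(\xi_s,\bar\xi)\le2\sum_uw_u\min\{1,ku/(2Ln)\},
\]
which is less than $\gamma/4$ for large $n$. By hypothesis, the indices $q$ with $\varphi(b_q)\ne Q(s)$ have total weight at most $\gamma/8$. So $d(\bar\xi,\mu_{Q(s)})\le\gamma/2+\gamma/4$, and $d(\xi_s,\mu_{Q(s)})<\gamma$. As for entropy, any $j$ coordinates of a stationary process have joint entropy at least $j$ times its entropy rate, by the chain rule. Conditioning on $U$ and using the independence of the $Z^q$, we get
\[
H(\xi_s)\ge\sum_qp_qH(\nu'_{b_q})\ge H(\mu_{Q(s)})-\gamma/2-\gamma/8.
\]

Let $\nu_a$ be the average of the $\xi_s$ over the segments with $Q(s)=a$. By convexity $\nu_a\in V(\mu_a,\gamma)$. Hence $e_n(Q,\pi,\nu;E)\le\epsilon$ for all large $n$, uniformly in $\nu'$.

Consider the experiment that defines $e_n(Q,\pi,\nu;E)$. Each row may be generated by first choosing one of the components of its law. With probability at least $|Q|^{-|Q|}$ every row $s$ chooses $\xi_s$. Condition on this event. The rows are stationary, independent of each other and independent of $\theta$. So the law of the data is unchanged if each position $i\in I_s$ is filled with the $i$-th term of row $s$.

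Now condition further on the event that, for every $s$ with $k_s\ge2$, the phase $U_s$ of row $s$ lies in $J_s(\theta)$ modulo $2L_s$. Given $\theta$, this event has probability $\prod_sg_s/(2L_s)$, whatever $\theta$ is. So $\theta$ still has law $\pi$, and given $\theta$ the $U_s$ are independent and uniform on $J_s(\theta)$. A position $i$ lies in $I_s$ exactly when $i/n\in(\theta_s^-,\theta_s^+]$, and then $i/n-U_s\in(-L_s,L_s]$. Thus the positions of $I_s$ filled from $Z^q$ are exactly those of the $q$-th segment of the subdivision. The conditional law of the data is therefore the one that defines $e_n(P,\pi',\nu';E)$. It follows that
\[
\epsilon\ge e_n(Q,\pi,\nu;E)\ge|Q|^{-|Q|}\prod_{s:\,k_s\ge2}\frac{g_s}{2L_s}\cdot e_n(P,\pi',\nu';E).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The implications (iv)$\Rightarrow$(i)$\Rightarrow$(ii) are immediate. If (iii) holds, choose a common acceptable answer for each finite chain, and output the answer chosen for the chain of Algorithm~\ref{alg}. By Theorem~\ref{thm:alg} this gives (iv).

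Assume (ii), and let $Q_1\preceq\dots\preceq Q_M$. Put $K:=|Q_M|$, $C:=(2\cdot4^MK)^K$ and $E_j:=A(Q_1)\cap\dots\cap A(Q_j)$. Choose $\epsilon>0$ with $MC^{M-1}\epsilon<1$. We construct by induction laws $\pi_j$ on the locations of $Q_j$, and non-empty open sets $O_j$, with two properties.
\begin{enumerate}
\item[(a)] For each segment $s$ of $Q_j$ there is $l_s>0$ such that $\theta_s^+-\theta_s^-\in[l_s,4^{j-1}l_s]$, $\pi_j$-almost surely.
\item[(b)] $e_n(Q_j,\pi_j,\cdot\,;E_j)\le jC^{j-1}\epsilon$ eventually on $O_j$.
\end{enumerate}
For $j=1$, take $\pi_1$ to be a point mass and apply Lemma~\ref{lem:baire}.

Given $\pi_j$ and $O_j$, choose a product $\prod_aV(\mu_a,\gamma)\subseteq O_j$ with $\gamma\le1$. Define a subdivision for $Q_j\preceq Q_{j+1}$ by
\[
L_s:=4^{j-1}l_s,\qquad J_s(\theta):=\theta_s^-+[l_s/4,\,l_s/2],\qquad o_{s,q}:=(q-1)\frac{\gamma l_s}{4K},
\]
and let $\pi_{j+1}$ be the resulting law. In a split segment, the first and the last part have lengths in $[l_s/4,L_s]$, and the other parts have deterministic lengths. So (a) holds for $j+1$.

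We have $o_{s,k_s-1}\le\gamma L_s/4$ and $2L_s/g_s=2\cdot4^j$. Lemma~\ref{lem:imitate} therefore gives a non-empty open set on which eventually $e_n(Q_{j+1},\pi_{j+1},\cdot\,;E_j)\le jC^j\epsilon$. By Lemma~\ref{lem:baire}, this set has a non-empty open subset $O_{j+1}$ on which eventually $e_n(Q_{j+1},\pi_{j+1},\cdot\,;A(Q_{j+1}))\le\epsilon$. Adding the two bounds gives (b) for $j+1$.

For $j=M$, (b) shows that in some experiment the output lies in $E_M$ with positive probability. Hence $E_M\ne\emptyset$.
\end{proof}

\paragraph{Almost sure consistency.}
The right end of a segment moves along its row as $n$ grows, so short suffixes cannot be controlled almost surely. We construct the chain differently.

\begin{lemma}\label{lem:as}
There is an algorithm that always outputs a finite $\pfirst$-chain, and whose output, on every instance, almost surely contains the true pattern for all large $n$. The same holds with $\pall$-chains in $\mathcal P_\lambda$, for instances with $\alpha>\lambda$.
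\end{lemma}
\begin{proof}
Let $Q$ be the true pattern. Divide each sample into consecutive windows of length $h$, discarding the remainder. Let $s(W)$ be the segment that contains the first position of the window $W$. For an array $z=(z_W)$ of functions on cubes, put
\[
\Phi(z):=\frac hn\sum_W\|z_W\|+\sum_{W\text{ first in its sample}}\|z_W\|.
\]
We claim that, almost surely,
\begin{equation}\label{eq:local}
\Phi\big((\hy_W-\mu_{s(W)})_W\big)\to0.
\end{equation}
The second sum tends to $0$ by the ergodic theorem. In the first, windows that meet two segments contribute $o(1)$. Let $W$ lie in a segment with row $X$ and law $\mu$, and index $W$ by positions in that row. Fix $k$ and put $\psi_i:=\|\widehat{X_{i..i+k-1}}-\mu\|$. For large $n$ there are $k$ ways to cut $W$ into stretches of length $k$ and two shorter, possibly empty, end parts. Applying \eqref{eq:concat} to each way and averaging gives
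\[
h\,\|\hy_W-\mu\|\le\sum_{i\in W}\psi_i+4k+(h/k+1)\ln(1+k).
\]
Sum over $W$ and apply the ergodic theorem to $(\psi_i)$. The contribution of the segment to the first sum has upper limit at most $\mathbb E\psi_1+k^{-1}\ln(1+k)$. This tends to $0$ as $k\to\infty$, which proves \eqref{eq:local}.

A \emph{fit} of a pattern $P$ divides the windows of each sample into consecutive non-empty runs, one for each segment of its word. It also assigns to each letter $b$ a centre $z_b$, chosen among the $\hy_W$. Its cost is $\Phi((\hy_W-z_{b(W)})_W)$, where $b(W)$ is the letter of the run containing $W$. For the second statement of the lemma, admit only patterns in $\mathcal P_\lambda$ and runs of at least $\lambda n/(2h)$ windows. Let $c_n(P)$ be the least cost of a fit, or $\infty$ if there is none. Writing $\preceq_*$ for the relevant order, output
\[
\{P:\ c_n(P)<\infty,\text{ and }P\preceq_*P'\text{ whenever }c_n(P')\le c_n(P)\}.
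\]
This is a finite chain.

Assume \eqref{eq:local}. Fit $Q$ using the true runs, and take as $z_a$ the $\hy_W$ nearest to $\mu_a$. This shows that $c_n(Q)\to0$. It remains to find $\delta>0$ such that, for large $n$, $c_n(P)\le\delta$ implies $Q\preceq_*P$.

Put $\beta:=\alpha$ for the first statement and $\beta:=\lambda$ for the second, and let $\delta:=\beta\dmin/10$. Consider a fit of $P$ with cost at most $\delta$. Let $\varphi(b)$ be a letter $a$ of $Q$ that minimizes $\|z_b-\mu_a\|$. Call $W$ \emph{good} if $\varphi(b(W))=Q(s(W))$. Any other window has $\|z_{b(W)}-\mu_{s(W)}\|\ge\dmin/2$. On the other hand, $\Phi((z_{b(W)}-\mu_{s(W)})_W)\le\delta+o(1)$. So for large $n$ all first windows are good, and at most $(\beta/5+o(1))n/h$ windows are not good. In particular, every true segment has a good window.

Choose a good window for each true segment, taking the first window for the first segment of each sample. Adjacent segments have different letters, so the chosen windows lie in different runs. Starting a block at each of these runs shows that $Q\pfirst P$.

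For the second statement, every run also has a good window. In one sample, read the letters $\varphi(b(W))=Q(s(W))$ along the good windows and erase immediate repetitions. The result is the word of $Q$. It is also the image under $\varphi$ of the word of $P$, with immediate repetitions erased. Hence $Q\pall P$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lambda}]
Lemma~\ref{lem:as} gives (iii)$\Rightarrow$(i), and (i)$\Rightarrow$(ii) is immediate. Assume (ii), and let $Q_1\pall\dots\pall Q_M$ lie in $\mathcal P_\lambda$. Give $Q_M$ reference locations by dividing $(0,1]$ equally among the segments of each word. Through the blockings, these induce reference locations for every $Q_j$. Choose $\beta>0$ so that all reference lengths exceed $\lambda+2\beta$.

Repeat the induction for property (b) in the proof of Theorem~\ref{thm:main}, with $C:=(K/\beta)^K$ and the following subdivisions. Let $\pi_1$ be the point mass at the reference locations. At each step take $L_s:=1$, take the offsets from the reference locations, and let $J_s$ be the interval of radius $\beta$ around the reference position of the first new change point in $s$. Every change point stays within $\beta$ of its reference position. So these are valid subdivisions, $\alpha>\lambda$ almost surely, and Lemma~\ref{lem:baire} applies. Lemma~\ref{lem:imitate} applies because $\varphi$ sends all letters of each block to the letter of its segment, and $2L_s/g_s=1/\beta$. As before, $E_M\neq\emptyset$.
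\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:strong}]
The first statement follows from Lemma~\ref{lem:as}. The third holds because sets that are singletons or all of $\A$ have a common element as soon as they intersect pairwise.

For the second, let $f$ be strongly consistent on all instances, and let $Q\pfirst P$ with map $\varphi$. We shall couple the rows of $Q$ so that, at one random size, all their segments end in the way prescribed by $P$. Fix locations $\theta$ for $Q$, with least length $\alpha$, and put
\[
K:=|P|,\qquad C:=60\cdot2^K/\alpha,\qquad p:=1/(2CK).
\]
All rows below are binary. Write $\tv_L$ for the total variation distance between the laws of the first $L$ terms of a row, or of a family of rows. We use the following fact.
\begin{enumerate}
\item[$(*)$] Given a joint law $\rho$ with marginals $\rho_s$, and any laws $\nu_s$, there is a joint law with marginals $\nu_s$ whose $\tv_L$-distance from $\rho$ is at most $\sum_s\tv_L(\rho_s,\nu_s)$.
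\end{enumerate}
To see this, transform the first $L$ terms of each row by a maximal coupling, and continue the row according to the conditional law under $\nu_s$.

\emph{Step 1: a uniform bound.} Let $\K$ be the set of joint laws of rows indexed by the segments of $Q$ whose marginals are stationary, and equal for equal letters. It is compact and metrizable in the weak topology. The laws under which different letters have distinct ergodic marginals form a $G_\delta$ subset. This subset is dense by $(*)$ and Lemma~\ref{lem:generic}. By strong consistency it is covered by the closed sets
\[
F_j:=\{\rho\in\K:\ \rho(f_n\notin A(Q)\text{ for some }n\ge j)\le p/2\},\qquad j\ge1,
\]
where the data are formed with the locations $\theta$. By Baire's theorem there are $\rho^\circ\in\K$, $L$, $\gamma>0$ and $n_0$ such that
\begin{equation}\label{eq:ball}
\rho\in\K\text{ and }\tv_L(\rho,\rho^\circ)<\gamma\quad\Longrightarrow\quad\rho\in F_{n_0}.
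\end{equation}
Let $\rho_a^\circ$ be the marginal of $\rho^\circ$ for the letter $a$. Put $\zeta:=\gamma/(6K)$ and $\eta:=\min(\alpha,\zeta)/(5K)$.

\emph{Step 2: instances of $P$.} Choose distinct ergodic $\mu_b$ with $\tv_L(\mu_b,\rho^\circ_{\varphi(b)})\le\zeta$. By $(*)$, give the rows of the first segments of the blocks a joint law within $K\zeta$ of $\rho^\circ$ in $\tv_L$. Make all other rows independent of these and of each other. Let $R$ be uniform on $[1,2]$. Subdivide each interval of $Q$ so that all segments of its block except the first have length $\eta R$. The first then has length at least $3\alpha/5$. Let $T$ be uniform on $n+1..2n$, with $R$, $T$ and the rows independent, and let $\y$ be the data of size $T$. Each value of $R$ gives an instance of $P$. By dominated convergence,
\begin{equation}\label{eq:P}
\Pr(f_T(\y)\in A(P))\to1\qquad(n\to\infty).
\end{equation}
From now on $n$ is large.

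\emph{Step 3: rows for $Q$ that reproduce $\y$.} Consider a segment $s$ of $Q$ with block $b_1\dots b_k$. If $k=1$, let $X^s$ be the row of the corresponding segment of $P$, and put $\xi_s:=\mu_{b_1}$. Otherwise let $\ell=(\ell_2,\dots,\ell_k)$ be the lengths in $\y$ of the last $k-1$ segments of the block. Define an \emph{$\ell$-cycle} to be a random sequence of length $2n$ made of independent stretches from $\mu_{b_1},\dots,\mu_{b_k}$, with lengths $2n-\sum_{q\ge2}\ell_q,\ \ell_2,\dots,\ell_k$. Let $X^s$ consist of the part of $\y$ that belongs to the block, followed by fresh independent $\ell$-cycles.

Given $(T,R)$, and by stationarity of $\mu_{b_1}$, the row $X^s$ is distributed as a sequence of independent $\ell$-cycles with the first $t:=2n-|I_s|$ terms removed. Here $I_s$ is taken at size $T$, so $t\in0..2n-1$. The length $|I_s|$ is within $1$ of $T(\theta_s^+-\theta_s^-)$, so each value of $t$ arises from at most $3/\alpha$ values of $T$. Given $T$, a value of $\ell$ requires $|\eta RT-\ell_2|<1$, which has probability at most $2/(\eta n)$. Hence each value of $(t,\ell)$ has probability at most $6/(\alpha\eta n^2)$.

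The vector $\ell$ always lies in the set $\Lambda$ of vectors whose entries all belong to $\{v,v+1\}$ for some integer $0\le v\le4\eta n$. We have $|\Lambda|\le5\cdot2^K\eta n$, and every vector in $\Lambda$ has sum at most $5K\eta n=\min(\alpha,\zeta)n$. Let $\xi_s$ be the law of the shifted sequence of cycles when $(t,\ell)$ is instead uniform on $(0..2n-1)\times\Lambda$. Then $\xi_s$ is stationary, and each pair $(t,\ell)$ has weight at least $1/(10\cdot2^K\eta n^2)$. Under $\xi_s$, the first $L$ terms lie in one stretch from $\mu_{b_1}$ except with probability at most $(\zeta n+L)/(2n)\le\zeta$.

Let $\Gamma$ be the joint law of the rows $X^s$, with marginals $\Gamma_s$. The first $L$ terms of $X^s$ come from the first segment of its block. We have thus shown, for every $s$, that
\[
\Gamma_s\le C\xi_s,\qquad\tv_L(\xi_s,\rho^\circ_{Q(s)})\le2\zeta,\qquad\tv_L(\Gamma_s,\rho^\circ_{Q(s)})\le\zeta,\qquad\tv_L(\Gamma,\rho^\circ)\le K\zeta.
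\]
Moreover, the data of size $T$ formed from the rows $X^s$ and the locations $\theta$ are exactly $\y$.

\emph{Step 4: making the marginals stationary.} Let $\nu_a$ be the average of the $\xi_s$ over the segments with $Q(s)=a$. Then $p\Gamma_s\le\nu_{Q(s)}$. So $(\nu_{Q(s)}-p\Gamma_s)/(1-p)$ is a probability law, and its $\tv_L$-distance from $\rho^\circ_{Q(s)}$ is at most $(2\zeta+p\zeta)/(1-p)\le5\zeta$. By $(*)$, these laws are the marginals of some $\Gamma'$ with $\tv_L(\Gamma',\rho^\circ)\le5K\zeta$. The law $\rho:=p\Gamma+(1-p)\Gamma'$ has marginals $\nu_{Q(s)}$, so it belongs to $\K$, and $\tv_L(\rho,\rho^\circ)\le5K\zeta<\gamma$. By \eqref{eq:ball}, for $n\ge n_0$,
\[
p/2\ \ge\ p\,\Gamma(f_{n'}\notin A(Q)\text{ for some }n'\ge n_0)\ \ge\ p\Pr(f_T(\y)\notin A(Q)).
\]
So $f_T(\y)\in A(Q)$ with probability at least $1/2$. Together with \eqref{eq:P}, this gives $A(Q)\cap A(P)\ne\emptyset$.
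\end{proof}

\paragraph{The corollaries.}
If $Q\pall P$, then the letters of each word of $Q$ are the images of the letters of the corresponding word of $P$. Therefore
\begin{equation}\label{eq:refine}
Q\pall P\quad\Longrightarrow\quad\G(P)\text{ refines }\G(Q),\text{ and }\G(P)=\G(Q)\text{ if }m(P)=m(Q).
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:conj}]
For every pattern $Q$ and every partition $\G$ there is $P\succeq Q$ with $\G(P)=\G$. Indeed, take new letters $z_1,\dots,z_N$, with $z_i=z_j$ exactly when $i$ and $j$ are together in $\G$. Replace the first letter $a$ of the $i$-th word by the block $a\,z_i\,b_1\dots b_k\,a$, where $b_1,\dots,b_k$ are all the other letters of $Q$. Repeating this construction gives a chain of $S$ patterns that realize all partitions into $m$ classes. No partition into $m$ classes is right for all of them, and none is wrong for all of them. By Theorem~\ref{thm:main} this proves (a). A function with fewer than $S$ values agrees on two members of the chain, which proves (b). For (c), note that $(a;a;b)\preceq(aba;a;bab)$, and that these patterns have different clusterings into two classes.
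\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pos}]
Let $Q\pfirst P$. If $\kappa+r$ takes the same value on both, then $Q=P$. If $\kappa(Q)=\kappa(P)$, then all blocks are single letters, so $Q\pall P$ and \eqref{eq:refine} applies. Theorem~\ref{thm:strong} now gives (a) and (b).

Let $Q\preceq P$, with both patterns allowed. In (c), $\varphi$ is a bijection, so each block begins and ends with the same letter. Each block is then a single letter, and $Q=P$. In (d), every letter of a block is its first or its last, so \eqref{eq:refine} applies. Theorem~\ref{thm:main} gives both statements. Finally, $(a;a;b)\pfirst(ab;a;ba)$. Both patterns are allowed in (c) and in (d) with $r=m=2$, and their clusterings differ. By Theorem~\ref{thm:strong}, neither problem is strongly solvable.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lambda}]
We apply Theorem~\ref{thm:lambda}. The first statement follows from \eqref{eq:refine}. If $Q\pall P$ and $r(Q)=r(P)$, then the letters within each block are all equal, so $Q=P$. This gives the second statement. By \eqref{eq:refine}, the clusterings along a $\pall$-chain are nested, so there are at most $N$ of them. The chain $(a;a;\dots;a)\pall(b;a;\dots;a)\pall(b;c;a;\dots;a)\pall\cdots$ of patterns of stationary samples has exactly $N$.
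\end{proof}

\section{Conclusion}
Under piecewise stationarity and ergodicity alone, the data identify a chain of patterns that contains the true one, and a question about the pattern can be answered consistently exactly when every such chain answers it. Side information is useful to the extent that it selects among the members of a chain. We close with the scope of these results.

\paragraph{Role of the conditions.}
Theorems~\ref{thm:main} and~\ref{thm:lambda} show that nothing is gained by assuming a binary alphabet, independent segments or $B$-processes. The lower bound in Theorem~\ref{thm:strong} is different, since it uses the dependence between rows that the model of \cite{KR19} permits. The special role of first letters in that theorem comes from the convention that each segment starts at the beginning of its row. Theorems~\ref{thm:alg} and~\ref{thm:main} concern one size at a time and do not depend on this convention. They do use stationarity up to the very ends of the segments, so we make no claim for gradual transitions.

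\paragraph{Extensions.}
For almost sure consistency without $\lambda$, we have not determined whether the full chain condition is necessary when several answers are acceptable. Nor have we determined the criterion when the rows are known to be independent. Problems whose answers depend on the distributions themselves, such as testing for a given entropy or for the Markov property, lie outside the present framework.

\paragraph{Finite samples and computation.}
The results are asymptotic, as they must be for ergodic processes. Still, $h$ may grow as slowly as one likes, so the chain can be very short and its cuts very close to the change points. The distance may be truncated at $u,v\le\log n$, which changes it by $o(1)$ uniformly and leaves the proof of Theorem~\ref{thm:alg} intact. Each evaluation then takes nearly linear time \cite{KRMP16}. We have not tried to reduce the number of evaluations.

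\end{document}
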